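# Compact Formulations of Cycle Polytopes Force Decompositions of Binary Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the cycle polytope of a binary matroid with $m$ elements is a projection of a polyhedron with at most $2^L$ facets, where $L\ge1$. We prove that the matroid has branch-width $O(m^{5/6}L^5\log^5m)$. For semidefinite formulations we obtain the same bound with $L^{24}$ in place of $L^5$, using a recent preprint on the matching polytope. The main step is a separator theorem: if the cycle space of a binary matroid is spanned by cycles of total size $w$, and neither $M(K_t)$ nor its dual is a minor, then the branch-width is $O((t^4w\log w)^{5/6})$. The best possible exponent of $m$ lies between $1/2$ and $5/6$; we do not determine it.

## 1. Introduction

Consider a binary matroid $M$ with ground set $E$, where $|E|=m\ge2$. Its **cycles**, the disjoint unions of circuits, form a vector space over $GF(2)$. Its **cycle polytope** is

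$$P(M)=\operatorname{conv}\{\chi^C\mid C\text{ a cycle of }M\}.\tag{1.1}$$

Cut polytopes, Eulerian subgraph polytopes, and the codeword polytopes of binary linear codes are all of this form.

For a polytope $P$, let $\operatorname{xc}(P)$ be the least number of facets of a polyhedron that projects onto $P$. Let $\operatorname{sxc}(P)$ be the least $R$ such that $P$ is an affine image of an affine section of the cone of positive semidefinite $R\times R$ matrices. We put

$$L(M)=\log(2+\operatorname{xc}(P(M))),\qquad L_+(M)=\log(2+\operatorname{sxc}(P(M))),\tag{1.2}$$

so that $1\le L_+(M)\le L(M)$.

The connectivity function of $M$ is $\lambda(X)=r(X)+r(E\setminus X)-r(E)$. In a cubic tree with leaf set $E$, every edge induces a partition $(X,E\setminus X)$. The **branch-width** $\operatorname{bw}(M)$ is the minimum, over all such trees, of the largest resulting value $\lambda(X)$.

Grötschel and Truemper [10] showed that descriptions of cycle polytopes can be composed along 2-sums and Y-sums by gluing and projecting. The same gluing works along larger separations and gives $L(M)\le2\operatorname{bw}(M)+O(\log m)$; see (5.1). We study the opposite direction. Can $P(M)$ have a compact formulation although $M$ admits no useful decomposition?

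We need the following lower bounds for complete graphs.

**(1.3) Theorem.** *Let $t$ be even.*

(a) *The cut polytope [7] and the perfect matching polytope [22] of $K_t$ have $\operatorname{xc}\ge2^{\Omega(t)}$.*

(b) *The former has $\operatorname{sxc}\ge2^{\Omega(t^{2/13})}$ [15], and the latter has $\operatorname{sxc}\ge2^{\Omega(t)}$ [18].*

Together with the separator theorem of Alon, Seymour, and Thomas [2], these bounds answer the question negatively for graphic and for cographic matroids. Our main result does so for all binary matroids.

**(1.4) Theorem.** *There is a constant $c$ such that every binary matroid $M$ with $m\ge2$ elements satisfies*

(a) $\operatorname{bw}(M)\le c\,m^{5/6}L(M)^5\log^5m$,

(b) $\operatorname{bw}(M)\le c\,m^{5/6}L_+(M)^{24}\log^5m$.

Thus a formulation of polynomial size, however it is obtained, forces $M$ to decompose completely along separations of order $m^{5/6+o(1)}$. For fixed $\varepsilon>0$, every binary matroid of branch-width at least $m^{5/6+\varepsilon}$ needs linear and semidefinite formulations of size $2^{m^{\Omega(\varepsilon)}}$. Only part (b) depends on the preprint [18]. The exponent $5/6$ cannot be lowered below $1/2$, since planar grids have branch-width $\Theta(\sqrt m)$ and compact formulations [3].

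The closest earlier results concern special families. Kashyap [11] proved that codes whose polytope is described by the trivial and odd cocircuit inequalities cannot be asymptotically good. Aboulker et al. [1] related correlation polytopes of graphs to tree-width. The recent papers [14, 23] prove exponential semidefinite lower bounds for constraint satisfaction problems and explicit polytopes. Theorem (1.4) assumes nothing about distance, dual distance, or an underlying graph.

Known minor theorems for binary matroids do not appear to suffice here. The grid theorem [8] produces planar minors, which have compact formulations. The structure theory described in [9] concerns a fixed excluded minor, whereas ours must grow with $m$. We prove the following substitute.

**(1.5) Theorem.** *There is a constant $c$ with the following property. Let $t\ge4$ and $w\ge2$, and let $N$ be a binary matroid whose cycle space is spanned by cycles of total size at most $w$. If $N$ has neither $M(K_t)$ nor $M(K_t)^*$ as a minor, then*

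$$\operatorname{bw}(N)\le c\,(t^4w\log w)^{5/6}.$$

Sections 2 and 3 prove Theorem (1.5). In Section 4 we show that a compact formulation of $P(M)$ makes the cocycle space of $M$ sparsely generated. Section 5 combines the two results and derives some consequences.

For matroid terminology we refer to Oxley [20]. We write $\log$ for the logarithm to base 2, and $c$ for absolute constants that may vary from line to line. Put $r(X\mid Y)=r(X\cup Y)-r(Y)$. For a matroid $N$ on $E$ and $F\subseteq E$, let $N_F$ be the matroid on $E$ with rank function $r(\cdot\mid F)$. This is $N/F$ with the elements of $F$ restored as loops.

The **fundamental graph** of a basis $B$ joins each $e\notin B$ to the members of $B$ in its fundamental circuit. Its components are the components of the matroid, and its induced subgraphs are fundamental graphs of minors. Dualization exchanges its two sides.

## 2. Random Connectors

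We first connect many pairs of elements by small sets, in a way that is likely to survive any prescribed small contraction.

Call $A\subseteq E$ **well-linked** if $\lambda(X)\ge\min\{|A\cap X|,|A\setminus X|\}$ for all $X\subseteq E$. By Oum and Seymour [19, Section 5], a matroid of branch-width greater than $k$ has a well-linked set of size $k$. The routing part of the next proof is a variant of the multicommodity flow theorem of Leighton and Rao [16].

**(2.1) Lemma.** *Let $N$ be a binary matroid on $E$ whose cycle space is spanned by cycles of total size at most $w$. Let $k\ge2$ be an integer with $\operatorname{bw}(N)>2k$, and put $\ell=8(w/k)\lceil\log k\rceil$. Then $k\le w$. Moreover, there are sets $F_0,A\subseteq E$ with $|A|=k$, and a random family $W=(W(a,b))_{a,b\in A}$ of subsets of $E$, with the following properties. Here $a,b$ are uniform in $A$, and $a,b,W$ are independent.*

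(a) $\mathbb E|W(a,b)|\le\ell$.

(b) *Fix any $F\supseteq F_0$. With probability at least $1-(1+\ell\,r(F\mid F_0))/k$, we have $a\ne b$ and $W(a,b)$ contains a circuit of $N_F$ through $a$ and $b$.*

*Proof.* Let $\mathcal G$ be the given family of cycles. Choose $F_0$ to minimize

$$\frac wk\,r(F_0)+\sum_{G\in\mathcal G}r(G\mid F_0).$$

Comparison with the empty set gives $r(F_0)\le k$. The components of the matroids $N_{F_0}|G$, for $G\in\mathcal G$, will be called **pieces**, and are counted with multiplicity. They are cycles of $N_{F_0}$, and their total size is at most $w$.

For $F\supseteq F_0$, call a piece $Q$ **damaged** if $r(Q\mid F)<r(Q\mid F_0)$. An undamaged piece satisfies $N_F|Q=N_{F_0}|Q$, so it remains connected. Over the pieces of a fixed $G$, the function $r(\cdot\mid F_0)$ is additive and $r(\cdot\mid F)$ is subadditive. By the choice of $F_0$, the number of damaged pieces is therefore at most

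$$\sum_{G\in\mathcal G}\bigl(r(G\mid F_0)-r(G\mid F)\bigr)\le\frac wk\,r(F\mid F_0).\tag{2.2}$$

Let $N'$ be the binary matroid on $E$ whose cycle space is spanned by the pieces. This space lies between the cycle spaces of $N$ and $N_{F_0}$. Hence a representation of $N'$ arises from one of $N$ by factoring out a subspace of some dimension $j\le k$. Every rank drops by at most $j$, and the rank of $E$ drops by exactly $j$. So $\lambda_{N'}\ge\lambda_N-k$, and $N'$ has a well-linked set $A$ of size $k$.

A piece **crosses** $X$ if it meets both $X$ and $E\setminus X$. The cycles of $N'$ lying within $X$ or within $E\setminus X$ span a subspace of codimension $\lambda_{N'}(X)$ in its cycle space. Consequently,

$$\text{at least }\min\{|A\cap X|,|A\setminus X|\}\text{ pieces cross }X.\tag{2.3}$$

In particular, every element of $A$ lies in a piece, and $k\le w$.

A **chain** from $a$ to $b$ is a sequence of distinct pieces in which consecutive pieces intersect, the first contains $a$, and the last contains $b$. The empty chain joins $a$ to itself. By (2.3), any two elements of $A$ are joined by a chain.

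Give the pieces nonnegative lengths with sum 1, and let $d$ be the resulting chain distance. We claim that

$$\mathbb E\,d(a,b)\le\ell/w.\tag{2.4}$$

For nonempty $S\subseteq A$, put $X_\theta=\{e\mid d(e,S)\le\theta\}$ and $\mu(S)=\mathbb E\,d(a,S)$. By (2.3), the probability that $X_\theta$ contains exactly one of $a,b$ is at most $2/k$ times the number of pieces crossing $X_\theta$. A piece crosses $X_\theta$ only for $\theta$ in an interval no longer than that piece. Integrating over $\theta$ gives $\mathbb E|d(a,S)-d(b,S)|\le2/k$. Thus $\mathbb E|d(a,S)-\mu(S)|\le2/k$, and so

$$\mu(S\cup S')=\mathbb E\min\{d(a,S),d(a,S')\}\ge\min\{\mu(S),\mu(S')\}-4/k.$$

Since $\mu(A)=0$, repeated halving yields an element $a_0$ with $\mu(\{a_0\})\le4\lceil\log k\rceil/k$. The triangle inequality now proves (2.4).

As (2.4) holds for every choice of lengths, the minimax theorem supplies a random family of chains, one for each pair, such that any given piece belongs to the chain for $(a,b)$ with probability at most $\ell/w$. Let $W(a,b)$ be the union of that chain. Then (a) follows.

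If $a\ne b$ and no piece of the chain is damaged, then $N_F|W(a,b)$ is connected and contains $a$ and $b$. Hence (b) follows from (2.2). ∎

## 3. Fundamental Graphs and Clique Minors

Disjoint connectors may still have many linear dependencies among them. We will absorb these into one global set and one further set for each element of $A$. The argument is a rank analogue of conditioning to remove correlations, as in Raghavendra and Tan [21].

Two vertex sets of a graph **touch** if they intersect or are joined by an edge. An **$n$-frame** consists of distinct vertices $a_1,\dots,a_n$ and, for each pair $ij$, a path $P_{ij}$ from $a_i$ to $a_j$, such that $P_{ij}$ and $P_{uv}$ do not touch when $\{i,j\}\cap\{u,v\}=\emptyset$. This is essentially an induced almost-embedding of $K_n$ in the sense of Korhonen and Lokshtanov [13].

**(3.1) Lemma.** *In the setting of Lemma (2.1), suppose $n\ge2$ and $k\ge2^{12}n^{10}\ell^5$. Then some minor of $N$ has a fundamental graph containing an $n$-frame.*

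*Proof.* Put $\alpha=1/(8n^3\ell)$ and $\beta=\alpha^2/(16n^2\ell)$. Choose $F\supseteq F_0$ and sets $H_a\subseteq E$ with $a\in H_a$, for $a\in A$, so as to minimize

$$\Psi=\mathbb E\,r\bigl(W(a,b)\mid F\cup H_a\cup H_b\bigr)+\alpha\,\mathbb E\,r(H_a\mid F)+\beta\,r(F\mid F_0).$$

The choice $F=F_0$, $H_a=\{a\}$ shows that the minimum is at most $2\ell$. Therefore

$$h:=\mathbb E\,r(H_a\mid F)\le2\ell/\alpha,\qquad r(F\mid F_0)\le2\ell/\beta=2^{11}n^8\ell^4.\tag{3.2}$$

Independently, draw uniform elements $a_1,\dots,a_n$ of $A$ and a copy $W^{ij}$ of $W$ for each $i<j$. Write $H_i=H_{a_i}$ and $W_{ij}=W^{ij}(a_i,a_j)$. We show that, with positive probability, the following hold for all $i$ and all pairs $ij$:

$$r\Bigl(H_i\Bigm|F\cup\bigcup_{u\ne i}H_u\Bigr)=r(H_i\mid F),\tag{3.3.1}$$

$$r\Bigl(W_{ij}\Bigm|F\cup\bigcup_uH_u\cup\bigcup_{uv\ne ij}W_{uv}\Bigr)=r(W_{ij}\mid F\cup H_i\cup H_j),\tag{3.3.2}$$

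$$a_i\ne a_j,\text{ and }W_{ij}\text{ contains a circuit of }N_F\text{ through both.}\tag{3.3.3}$$

In (3.3.1) and (3.3.2), the right side minus the left side is a nonnegative integer, which we call the defect. Its expectation bounds the probability of failure.

*Failure of* (3.3.1). Condition on all $a_u$ with $u\ne i$, and put $F'=F\cup\bigcup_{u\ne i}H_u$. Replacing $F$ by $F'$ does not increase the first term of $\Psi$. By minimality, the conditional expected defect is at most $(\beta/\alpha)\,r(F'\mid F)$. We have $\mathbb E\,r(F'\mid F)\le nh$. Summing over $i$, the failure probability is at most $n^2\beta h/\alpha\le1/8$.

*Failure of* (3.3.2). Condition on everything except $a_i$, $a_j$, and $W^{ij}$. Let $F'$ be the union of $F$ with all sets $H_u$ and $W_{uv}$ whose indices avoid $i$ and $j$.

There are $2(n-2)$ pairs $uv$ with exactly one index in $\{i,j\}$. For $a\in A$, substitute $a$ for $a_i$ or $a_j$ in each corresponding expression $W^{uv}(a_u,a_v)$. Let $H'_a$ be the union of $H_a$ with the resulting sets. The conditioning determines $F'$ and all $H'_a$, so they form a competing choice in $\Psi$.

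The set $F'\cup H'_{a_i}\cup H'_{a_j}$ contains the set to the right of the bar on the left side of (3.3.2). By minimality, the conditional expected defect is at most

$$\alpha\,\mathbb E_a|H'_a\setminus H_a|+\beta\,r(F'\mid F).$$

By (2.1)(a), the expectation of this quantity is at most $2n\alpha\ell+\beta(nh+n^2\ell/2)$. Summing over the pairs, the failure probability is at most

$$n^3\alpha\ell+\beta\,(n^3\ell/\alpha+n^4\ell/4)\le1/4.$$

*Failure of* (3.3.3). The set $F$ was fixed before the sampling. By (2.1)(b) and (3.2), the failure probability is at most $n^2(1+2^{11}n^8\ell^5)/(2k)\le1/2$.

The three bounds sum to less than 1. Fix an outcome satisfying (3.3.1)–(3.3.3), and work in $N_F$. No $a_i$ is a loop, so $H_i$ has a basis $B_i$ containing $a_i$. Let $B_{ij}\subseteq W_{ij}$ be a basis of $W_{ij}$ modulo $H_i\cup H_j$.

The union $B$ of all the $B_i$ and $B_{ij}$ spans every $H_i$ and $W_{ij}$. Adding first the sets $H_i$ and then the sets $W_{ij}$, one at a time, we see from (3.3.1) and (3.3.2) that its rank is $\sum|B_i|+\sum|B_{ij}|$. Hence these bases are pairwise disjoint and $B$ is independent.

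Put $B[ij]=B_i\cup B_j\cup B_{ij}$. Let $U_{ij}$ consist of $B[ij]$ and the nonloops of $W_{ij}$, and let $U=\bigcup U_{ij}$. Then $N_F|U$ is a minor of $N$ with basis $B$. Let $\Gamma$ be its fundamental graph.

Since $B[ij]$ spans $U_{ij}$, we have $U_{ij}\cap B=B[ij]$. Each other element of $U_{ij}$ has a nonempty neighborhood contained in $B[ij]$. For disjoint pairs $ij$ and $uv$, the sets $B[ij]$ and $B[uv]$ are disjoint, so $U_{ij}$ and $U_{uv}$ do not touch. Finally, $\Gamma[U_{ij}]$ is a fundamental graph of $N_F|U_{ij}$. By (3.3.3) it contains a path $P_{ij}$ from $a_i$ to $a_j$. ∎

**(3.4) Lemma.** *Let $t\ge4$. If a fundamental graph $\Gamma$ of a binary matroid contains a $20t^2$-frame, then the matroid has an $M(K_t)$ or $M(K_t)^*$ minor.*

*Proof.* We first note that any three vertices $q_1,q_2,q_3$ of a connected bipartite graph lie in an induced tree whose leaves are among them. Take an induced path $P$ from $q_1$ to $q_2$. If $q_3\notin P$, add a shortest path from $q_3$ to a vertex having a neighbor on $P$. If that vertex has several neighbors on $P$, delete the vertices strictly between the first and the last. These two neighbors are nonadjacent because the graph is bipartite, so the result is the required tree.

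Divide the indices of the frame into $2t^2$ groups of ten. Name the members of one group $v$ and $x_s,y_s,z_s$, for $s=1,2,3$. Its **core** is the connected set $K=P_{vx_1}\cup P_{vx_2}\cup P_{vx_3}$.

Within $P_{x_sy_s}\cup P_{y_sz_s}$, take a shortest path $Q_s$ from $a_{z_s}$ to a vertex $q_s$ that touches $K$. Since $a_{z_s}$ does not touch $K$, we have $q_s\notin K$. No other vertex of $Q_s$ touches $K$. Choose an induced tree $T$ in $K\cup\{q_1,q_2,q_3\}$ as above. If a pendant edge is added at each $q_s$, exactly one vertex of $T$ has degree 3. Call it the **center** of the group.

At least $t^2$ centers lie on the same side of $\Gamma$. After dualizing if necessary, they are basis elements. Let $G$ be the cubic graph obtained from $K_t$ by replacing each vertex with a cycle of length $t-1$. Assign to each vertex of $G$ a different group whose center is a basis element, and assign the values $s=1,2,3$ to its three edges.

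An edge of $G$ now specifies paths $Q_s$ and $Q'_{s'}$ in two groups. Join $q_s$ to $q'_{s'}$ by an induced path within $Q_s\cup P_{z_sz'_{s'}}\cup Q'_{s'}$. The inner vertices of this path touch no core. Paths for different edges of $G$ do not touch, since they use disjoint sets of frame indices. Trees of different groups do not touch either. Thus the trees and paths form an induced subdivision of $G$ whose branch vertices are the centers.

This subdivision is a fundamental graph of a minor, and each of its nonbasis vertices has degree 2. The nonbasis columns of the standard representation therefore form the vertex-edge incidence matrix of a subdivision of $G$. They represent a graphic matroid with an $M(K_t)$ minor. ∎

*Proof of Theorem* (1.5). Put $n=20t^2$, and let $k$ be the least positive integer with $k^6\ge2^{32}n^{10}(w\log w)^5$. Suppose $\operatorname{bw}(N)>2k$. Lemma (2.1) gives $k\le w$, so $\ell\le16(w/k)\log w$. Hence $k\ge2^{12}n^{10}\ell^5$, and Lemmas (3.1) and (3.4) produce a forbidden minor. ∎

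## 4. Formulations of $P(\cdot)$ and Short Cocircuits

To apply Theorem (1.5) to $M^*$, we need short cocircuits of $M$. If there are none, small sets of coordinates of a random cycle are independent and uniform. We show that this is incompatible with a small formulation. Noise and bounded independence also underlie the lower bounds in [14, 23], and approximation by squares of low degree goes back to [15]. We claim no priority for Lemma (4.4), but give a complete proof of the form we need.

We consider functions from $\{\pm1\}^n$, with uniform measure, to real $R\times R$ matrices. Write $|\cdot|$ for the Frobenius norm, $\|F\|_p=(\mathbb E|F|^p)^{1/p}$, and $\langle F,G\rangle=\mathbb E\operatorname{tr}(F^TG)$. The parts of the multilinear expansion of $F$ of degree at most $d$ and greater than $d$ are $F^{\le d}$ and $F^{>d}$.

The noise operator $T_u$ multiplies the part of degree $j$ by $e^{-uj}$. It averages $F$ over noisy copies of its argument. Hypercontractivity [17] states that $\|T_uF\|_q\le\|F\|_p$ if $1<p\le q$ and $q-1\le e^{2u}(p-1)$. This extends to matrices because $|T_uF|\le T_u|F|$. It implies $\|F\|_q\le q^{D/2}\|F\|_2$ when $q\ge2$ and $\deg F\le D$.

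Fix an integer $d\ge1$ and a number $0<s\le1$. Call $A$ **admissible** if $0\preceq A(x)\preceq\mu(x)I$ for a scalar function $\mu\ge0$ satisfying $\mathbb E[\mu f]=\mathbb Ef$ whenever $\deg f\le2d$. Then $T_uA$ is admissible too, and

$$|\langle A,FG\rangle|\le\mathbb E\bigl[\mu|F||G|\bigr]\le\|F\|_2\|G\|_2\qquad\text{if }\deg F,\deg G\le d.\tag{4.1}$$

Define $\Phi_A(F)=\langle A,(T_sF)^{\le d}\rangle$. We have

$$|\Phi_A(F)|\le\sqrt R\,\|T_sF\|_2,\qquad\Phi_A(T_uF)=\Phi_{T_uA}(F).$$

**(4.2) Lemma.** *Let $D\ge1$ be an integer with $d\ge D(2+s^{-1}\ln(8/s))$. If $A$ is admissible and $0\preceq V\preceq I$ pointwise, then $\Phi_A(V^2)\ge-3R\,\|V^{>D}\|_2$.*

*Proof.* Put $\varepsilon=\|V^{>D}\|_2$. Write $V=U+X+Y$, where $U=V^{\le D}$ and $Y=V^{>d-D}$. Then $\|U\|_2\le\sqrt R$ and

$$V^2=U^2+UX+(X+Y)V+UY.$$

The first two terms have degree at most $d$. As $U$ is symmetric, $\Phi_A(U^2)=\langle T_sA,U^2\rangle\ge0$. By (4.1), $|\Phi_A(UX)|\le\sqrt R\,\varepsilon$. The third term has 2-norm at most $\varepsilon$, so its contribution is also at most $\sqrt R\,\varepsilon$ in absolute value.

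For the last term, let $p=1+e^{-s}$ and $1/q=1/p-1/2$, so that $q\le8/s$. The product $UY$ has no part of degree at most $d-2D$. Hypercontractivity and Hölder's inequality give

$$\|T_s(UY)\|_2\le e^{-s(d-2D)/2}\|UY\|_p\le e^{-s(d-2D)/2}q^{D/2}\sqrt R\,\varepsilon\le\sqrt R\,\varepsilon.$$

Thus $|\Phi_A(UY)|\le R\varepsilon$. ∎

**(4.3) Lemma.** *Suppose $0\preceq B\preceq I$ pointwise and $\tau>0$. Then $B'=T_\tau B-(T_\tau B^{1/2})^2$ satisfies $0\preceq B'\preceq I$ and $\|B'\|_2^2\le\frac12\|B\|_2^2$.*

*Proof.* Let $V_1,V_2$ be the values of $B^{1/2}$ at two independent noisy copies of $x$. Then $B'(x)=\frac12\mathbb E(V_1-V_2)^2\succeq0$. Also $B'\preceq T_\tau B\preceq I$.

We have $-V_2\preceq V_1-V_2\preceq V_1$. Monotonicity of eigenvalues, applied separately to the positive and negative eigenvalues, gives $\operatorname{tr}(V_1-V_2)^4\le\operatorname{tr}V_1^4+\operatorname{tr}V_2^4$. By convexity,

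$$|B'(x)|^2\le\tfrac14\,\mathbb E\operatorname{tr}(V_1-V_2)^4\le\tfrac12\,T_\tau(|B|^2)(x).$$

Now average over $x$. ∎

We use the factorization and rescaling theorems [4, Theorems 4 and 6] in the following form. Let $R=\max\{1,\operatorname{sxc}(P)\}$. Suppose $S(x,y)\in[0,\Delta]$ is the slack of a vertex $x$ of $P$ in a valid inequality indexed by $y$. Then $S(x,y)=R\Delta\operatorname{tr}(A_0(x)B(y))$ for suitable $R\times R$ matrices with $0\preceq A_0(x),B(y)\preceq I$.

**(4.4) Lemma.** *Let $0<\eta\le1$. A binary matroid $M$ with $n\ge1$ elements and rank at least $\eta n$ has a cocircuit of size at most $c\,\eta^{-5}L_+(M)^2$.*

*Proof.* With $R=\max\{1,\operatorname{sxc}(P(M))\}$, set

$$s=\eta^2/8,\qquad J=\lceil2\log(5R^3/s)\rceil,\qquad D=\lceil J^2/s\rceil,\qquad d=\lceil D(2+s^{-1}\ln(8/s))\rceil.$$

Then $d\le c\,\eta^{-5}L_+(M)^2$. Suppose every cocircuit has more than $2d$ elements.

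Let $\mathcal C\subseteq\{\pm1\}^n$ consist of the vectors $\mathbf 1-2\chi^C$ of the cycles $C$, and let $\mu$ be the density of the uniform distribution on $\mathcal C$. A monomial has mean zero on $\mathcal C$ unless its support is a cocycle. Hence $\mathbb E[\mu f]=\mathbb Ef$ whenever $\deg f\le2d$.

For $y\in\{\pm1\}^n$, put $g(y)=\max_{x\in\mathcal C}x^Ty$. For $\theta>0$, Jensen's inequality gives

$$e^{\theta\,\mathbb Eg}\le|\mathcal C|\cosh^n\theta\le\bigl(2^{-\eta}e^\theta(1+e^{-2\theta})\bigr)^n.$$

Taking $\theta=1/\eta$ and using $e^{-2/\eta}\le\eta/6$, we obtain $\mathbb Eg\le n(1-\eta^2/2)=n(1-4s)$.

Factor the slacks as

$$g(y)-x^Ty=2nR\operatorname{tr}(A_0(x)B(y)).$$

The function $A=\mu A_0$, taken to be zero outside $\mathcal C$, is admissible. Apply $F\mapsto(T_{2s}F)^{\le d}$ to this identity in the variable $y$, set $y=x$, and average over $x\in\mathcal C$. The result is

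$$2nR\,\Phi_A(T_sB)=\mathbb Eg-e^{-2s}n\le-2sn.\tag{4.5}$$

For a bound in the other direction, put $\tau=s/J$ and $B_0=B$. Define $V_j=T_\tau B_j^{1/2}$ and $B_{j+1}=T_\tau B_j-V_j^2$. Then

$$T_sB=B_J+\sum_{j=0}^{J-1}T_{(J-1-j)\tau}(V_j^2).$$

Lemma (4.3) gives $0\preceq V_j\preceq I$ and $\|B_J\|_2\le2^{-J/2}\sqrt R$. Moreover, $\|V_j^{>D}\|_2\le e^{-\tau D}\sqrt R\le e^{-J}\sqrt R$. Applying Lemma (4.2) to each square, we find

$$\Phi_A(T_sB)\ge-R\,2^{-J/2}-3JR^{3/2}e^{-J}\ge-4R^{3/2}2^{-J/2}>-s/R.$$

This contradicts (4.5). ∎

The polytope $P(M\setminus e)$ is a face of $P(M)$, and $P(M/e)$ is a projection of it. So $L$ and $L_+$ do not increase under taking minors. This allows us to improve the dependence on $\eta$ by sampling, in the manner of code sparsification [12].

**(4.6) Theorem.** *The cocycle space of a binary matroid $M$ with $m\ge2$ elements has a basis of total size at most $c\,m\,L_+(M)^2\log^5m$.*

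*Proof.* It suffices to show that, when $r(M)\ge1$, there is a cocircuit of size at most

$$c\,\frac m{r(M)}\,L_+(M)^2\log^4m.\tag{4.7}$$

Indeed, we may contract one element of this cocircuit and repeat. The cocircuits found are linearly independent cocircuits of $M$. The rank drops by one at each step, so summing (4.7) proves the theorem.

Among the nonzero subspaces of the cocycle space, choose one maximizing the ratio of its dimension $\rho$ to the size of its support $E'$. It contains all cocycles within $E'$, so it is the cocycle space of $M'=M/(E\setminus E')$. Put $b=\lfloor|E'|/\rho\rfloor\le m/r(M)$.

For $Y\subseteq E'$, the cocycles within $Y$ form a space of dimension $\rho-r_{M'}(E'\setminus Y)$. By maximality this is at most $|Y|/b$. This is exactly Edmonds' condition [6] for $M'$ to have $b$ disjoint bases.

A cocycle is determined by its intersection with any basis. Thus a nonempty cocycle of $M'$ has some size $j\ge b$, and it meets one of the $b$ bases in at most $j/b$ elements. The number of cocycles of size $j$ is consequently at most $b\rho^{j/b}\le m^{j/b}$.

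Keep each element of $E'$ independently with probability $p=\min\{1,40\ln m/b\}$, obtaining $E''$. If $p<1$, the Chernoff bound shows that some nonempty cocycle keeps less than a fraction $p/2$ of its elements with probability at most

$$\sum_{j=b}^m m^{j/b}e^{-pj/8}\le m^{-3}\le1/8.$$

If $p=1$, this cannot happen. By Markov's inequality, $|E''|\le2p|E'|\le4pb\rho$ with probability at least $1/2$.

Let $\gamma$ be the least size of a cocircuit of $M'$. We have shown that $E''$ can be chosen so that $M'|E''$ has rank $\rho$, at most $4pb\rho$ elements, and no cocircuit smaller than $p\gamma/2$. Lemma (4.4) with $\eta=1/(4pb)$ gives $\gamma\le c\,b\,(pb)^4L_+(M)^2$. Since $pb\le40\ln m$, this proves (4.7). ∎

## 5. Formulations of $P(\cdot)$ and Branch-Width

We begin with the standard bound in the easy direction.

**(5.1) Proposition.** *Every binary matroid $M$ with $m\ge2$ elements satisfies $\operatorname{xc}(P(M))\le m(4^{\operatorname{bw}(M)}+2)$.*

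*Proof.* Represent $M$ by vectors and take an optimal cubic tree. Associate with each tree edge the intersection of the spans of its two sides. This space has dimension at most $\operatorname{bw}(M)$.

A 0/1-vector $x$ is the incidence vector of a cycle precisely when the tree edges can be labeled from their spaces as follows: the edge at leaf $e$ carries $x_e$ times the vector of $e$, and the three labels at each inner node sum to zero.

For each node take the simplex of probability distributions on its permitted configurations. There are at most $4^{\operatorname{bw}(M)}$ of these at an inner node and at most two at a leaf. Require adjacent nodes to induce the same distribution on their common edge. On a tree, such distributions extend to a joint distribution. Hence this iterated $F$-sum, in the sense of [10], projects onto $P(M)$. ∎

*Proof of Theorem* (1.4). Let $t\ge4$ be even. The polytope $P(M(K_t)^*)$ is the cut polytope of $K_t$.

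Complementing the coordinates of one perfect matching maps $P(M(K_t))$ onto the convex hull of the edge sets in which every degree is odd. The face of this polytope where the coordinate sum equals $t/2$ is the perfect matching polytope.

By Theorem (1.3) and monotonicity under minors, $M$ therefore has neither $M(K_t)$ nor $M(K_t)^*$ as a minor for some $t\le c\,L(M)$, and also for some $t\le c\,L_+(M)^{13/2}$. The same is true of $M^*$.

By Theorem (4.6), the cycle space of $M^*$ has a basis of total size at most

$$w=\min\{m^2,\ c\,m\,L_+(M)^2\log^5m\}.$$

Theorem (1.5) now gives

$$\operatorname{bw}(M)=\operatorname{bw}(M^*)\le c\,\bigl(t^4L_+(M)^2\,m\log^6m\bigr)^{5/6}.$$

The two bounds on $t$ yield (a) and (b). ∎

Theorem (1.4) applies to every restriction of $M$. It follows that a matroid with a compact formulation is close in rank to a direct sum of small matroids.

**(5.2) Corollary.** *Let $M$ be a binary matroid with $m\ge2$ elements. With $c$ as in Theorem (1.4), let $\sigma$ be either $c\,L(M)^5\log^5m$ or $c\,L_+(M)^{24}\log^5m$.*

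(a) *For every $q\ge1$ there is a partition of $E$ into sets $E_i$ of size at most $q$ such that*
$$\sum_i r(E_i)-r(E)\le16\,\sigma\,m\,q^{-1/6}.$$

(b) *If the cycle space of $M$ has dimension $\nu\ge1$, then $M$ has a circuit of size at most $1+(16\sigma m/\nu)^6$.*

*Proof.* Start with the single part $E$. If a part $X$ has more than $q$ elements, an optimal tree for $M|X$ has an edge splitting $X$ into two sets of size at most $2|X|/3$. Making this split increases the sum of the ranks by at most $\sigma|X|^{5/6}$. Charge $\sigma|X|^{-1/6}$ to each element of $X$, and continue. The total charge on one element is at most

$$\sigma q^{-1/6}\sum_{j\ge0}(2/3)^{j/6}\le16\,\sigma q^{-1/6}.$$

This proves (a). For (b), we may assume that the least size $\gamma$ of a circuit is at least 2. Apply (a) with $q=\gamma-1$. All parts are independent, so the left side equals $\nu$. ∎

In particular, binary linear codes of rate bounded away from zero can have formulations of polynomial size only if their minimum distance is polylogarithmic.

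Theorem (1.5) also gives a separator theorem that makes no reference to polytopes or sparse bases. We use a result of Davies et al. [5]: for each $t$ there is a number $f(t)$ such that every nonempty cosimple binary matroid with neither $M(K_t)$ nor $M(K_t)^*$ as a minor has a circuit of size at most $f(t)$.

**(5.3) Corollary.** *For fixed $t$, binary matroids with $m$ elements and with neither $M(K_t)$ nor $M(K_t)^*$ as a minor have branch-width $O(m^{5/6}\log^{5/3}m)$.*

*Proof.* Suppose such a matroid has nullity $\nu\ge1$. Take a nonempty restriction maximizing the ratio of nullity to size. It has no coloops. Deleting a series class lowers its nullity by one, so maximality bounds the size of each series class by $m/\nu$. Its cosimplification has a circuit of size at most $f(t)$. Hence the original matroid has a circuit of size at most $f(t)m/\nu$.

Delete one element of this circuit and repeat. We obtain a cycle basis of total size $O(m\log m)$, and Theorem (1.5) applies. ∎

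## 6. Conclusions and Extensions

Decomposition along small separations is sufficient for a compact description of a cycle polytope. We have shown that decomposition along separations of strongly sublinear order is necessary. The two conditions do not meet, so they do not characterize the matroids with compact formulations.

We expect that $1/2$ is the correct exponent of $m$ in Theorem (1.4), but have not proved this. The loss lies in the factor $\ell^5$ of Lemma (3.1), which pays for removing all unwanted dependencies among connectors of size $\ell$. A version of that lemma with a hypothesis linear in $\ell$ would give the exponent $1/2$.

Our results concern formulations and do not imply that the maximum weight cycle problem is hard. Graphic matroids can have linear branch-width, and the problem is solvable for them by matching. Hardness would have to come from the minor $M(K_t)^*$. It would therefore be of interest to describe the matroids of large branch-width for which Lemma (3.4) can only produce the other outcome.
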